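# Asynchronous Federated PCA Is Governed by a Count of Causal Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a principal component memory-limited clients can learn under an arbitrary asynchronous schedule. The data follow a Gaussian model with one spike in dimension $d$, and the schedule does not depend on them. Clients stream batches of $\Theta(d)$ samples, may reread a batch polylogarithmically often, and may consult any message in their causal past. Give a sample of spike strength $\theta$ the weight $\theta^2/d$, and let $Z$ be the total weight of the distinct sequences of samples that can be read in causal order. Let $\operatorname{polylog} d\le r\le d/\operatorname{polylog} d$, and allow $dr\operatorname{polylog} d$ bits of memory. We prove that the best $r$-dimensional output captures a fraction $\min\{1,rZ/d\}$ of the component, up to polylogarithmic factors and a factor $1\pm\varepsilon$ in each weight. The limit holds for all protocols, and one protocol attains it without knowing the schedule in advance. For any fixed network with unequal latencies, speeds and cyclically read local datasets, this gives the exact optimal convergence exponent as the root of a Perron eigenvalue equation.

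## 1 Introduction

In a federated system nobody controls the order of events. Clients run at different speeds, messages arrive late, some devices fail, and others return to data they have already used. Grammenos, Mendoza-Smith, Crowcroft and Mascolo [1] proposed a PCA algorithm for this setting. Each client keeps an $O(dr)$-sized summary, and the summaries are merged along a tree as in [2]. They motivated asynchrony by the invariance of the exact SVD under permutations of the data, and reported that their method scales well with the number of clients. Their work raises a basic question. When memory really is limited, what does a given pattern of communication allow the clients to learn?

Known guarantees concern particular patterns and algorithms. For a single stream, block power iteration and Oja's method are well understood [3, 4], and the latter has a phase transition at the scale of $d\ln d$ samples [5]. One-shot averaging is analysed in [6], and an asynchronous eigenspace method in [7]. Memory lower bounds are available for adversarial streams [8] and for multi-pass inference of planted structures [9, 10].

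Two earlier works are closest to ours. Simchowitz, El Alaoui and Recht [11] showed that information about a spike grows at most geometrically along a sequence of matrix-vector queries. Woodworth et al. [12] described parallel stochastic optimisation by a dependency graph, and proved oracle lower bounds in terms of its size and depth. Neither treats arbitrary messages of bounded length. For PCA, size and depth also do not identify the optimal rate: the answer below depends on the whole causal order.

**Summary of contributions.** We attach to each schedule a polynomial $Z(x)$ that counts causally ordered sequences of samples. In the model of Section 2, we show that it determines the best possible accuracy. Theorem 1 is the impossibility result. It covers any number of clients, unequal signal strengths and reuse of data, and it has a version for private protocols. Theorem 2 gives a matching non-private protocol, valid until the captured energy reaches $1/\operatorname{polylog} d$. The two results agree on the constant in the weights. This is essential, since $Z$ is typically exponential in that constant. Section 4 derives the exact exponents for tree merging and for fixed networks with latency.

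## 2 Notation & Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The projection onto a subspace $\mathcal L$ is $P_{\mathcal L}$, and $P^\perp_{\mathcal L}=I-P_{\mathcal L}$. Information is measured in nats.

**Data model.** The component $v$ is uniform on the unit sphere of $\mathbb R^d$. Given $v$, samples are independent and are grouped into *batches*. A batch has between $b_0d$ and $b_1d$ samples, each with law $\mathcal N(0,I+\theta vv^T)$. The known strength $\theta\in[\theta_0,\theta_1]$ may vary between batches. The numbers $b_0,b_1,\theta_0,\theta_1>0$ are fixed. Constants $C$ may depend on them and on $\varepsilon$, and $d$ is sufficiently large.

**Schedules.** A *schedule* is a finite partially ordered set of *jobs*, independent of the data. The order $\prec$ is the happened-before relation [13]. Each job is assigned a batch. The jobs assigned to one batch are totally ordered, and there are at most $T\le d$ of them. A client with a long stream is a chain of jobs. We put $\Lambda=T\ln d$.

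**Protocols.** A job may freely read the messages of all jobs that precede it. It makes one pass over its batch, in that batch's fixed order, and keeps $s$ bits between samples. Its final state is its message. Computation and shared randomness are unrestricted. From all the messages, the protocol outputs an $r$-dimensional subspace $\mathcal U$. Its *energy* is $\mathcal E=|P_{\mathcal U}v|^2$.

**Differential privacy.** A transcript is $\rho$-zCDP [14] if replacing one sample changes its law by at most $q\rho$ in Rényi divergence of each order $q>1$. We use only the resulting bound $\rho$ on the Kullback–Leibler divergence.

**Standard facts.** We use the following.

* *Log-Sobolev inequality* [15]. If $\mu$ has density proportional to $e^\psi$ relative to $\mathcal N(0,\sigma^2I)$, then $\mathrm{KL}(\mu\|\mathcal N(0,\sigma^2I))\le\frac{\sigma^2}{2}\mathbb E_\mu|\nabla\psi|^2$.
* *Talagrand's inequality* [16]. $W_2^2(\mu,\mathcal N(0,I))\le2\,\mathrm{KL}(\mu\|\mathcal N(0,I))$.
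* *Gaussian matrices* [17]. For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie in $\sqrt p\pm(\sqrt q+t)$ with probability at least $1-2e^{-t^2/2}$.

## 3 The Causal Law

A *read* is a job together with a sample of its batch. One read precedes another if its job does, or if it comes earlier in the same job. A *causal word* is a sequence of samples $(y_1,\dots,y_k)$, $k\ge0$, that can be read along a chain of reads. Define

$$Z(x)=\sum_{\text{causal words}}\ \prod_{t=1}^k\frac{x\,\theta(y_t)^2}{d}.$$

Each word is counted once, however many chains spell it.

**Theorem 1 (Limit for every protocol).** Fix $\varepsilon>0$. For every schedule, every protocol satisfies

$$\mathbb E\,\mathcal E\le\frac Cd\Big[r+\Big(\ln d+\frac{Ts}{d}\Big)Z(1+\varepsilon)\Big].\tag{1}$$

There is also $\alpha_0=\alpha_0(\varepsilon,\theta_0,\theta_1)>0$ with the following property. Suppose each batch has its own client and at most $\alpha_0d$ samples. Let jobs use unlimited memory, private coins and messages of at most $d^3$ bits. If the transcript is $\rho$-zCDP for each value of the shared randomness, then (1) holds with $\rho$ in place of $Ts/d$.

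**Theorem 2 (Matching protocol).** Fix $\varepsilon\in(0,1)$ and let $\Lambda^5\le r\le d/\Lambda^8$. For every schedule, Algorithm 1 uses $s\le Cdr\Lambda^2$ bits, and with probability at least $1-1/d$ it achieves

$$\mathcal E\ge\tfrac13\min\Big\{\frac rd\,Z(1-\varepsilon),\ \Lambda^{-8}\Big\}.$$

The proofs are in the Appendix. We describe their ingredients next.

### 3.1 Blocks and visits

Cut every batch into consecutive *blocks* of between $\alpha d/2$ and $\alpha d$ samples, where $\alpha$ is a small constant. A job becomes a chain of *visits* to blocks. We let each visit publish the memory state at its end. A block with $m$ samples has weight $\beta=\theta^2m/d$. We write $\beta_j$ for the weight of the block visited by $j$. These weights are small, and they are bounded below by a constant $\beta_{\min}>0$.

Let $\operatorname{past}(j)=\{i:i\prec j\}$. For a downward closed set $D$ of visits, let $\operatorname{last}(D)$ contain the last visit in $D$ to each block that $D$ visits. Let $\mathsf Z_x(D)$ be the total weight of the distinct sequences of blocks spelled by chains in $D$, with weight $x\beta$ per letter. We omit $D$ when it contains all visits.

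**Lemma 1 (Counting words).** We have

$$\mathsf Z_x(D)=1+\sum_{j\in\operatorname{last}(D)}x\beta_j\,\mathsf Z_x(\operatorname{past}(j)).\tag{2}$$

Moreover $\mathsf Z_x\le Z(x)$. If $x\beta\le\varepsilon$ for all blocks, then $Z((1-\varepsilon)x)\le\mathsf Z_x$.

### 3.2 What one block can contribute

A block may be revisited after the rest of the network has reacted to its earlier messages. We therefore treat the rest of the network as one party that knows $v$, and allow any number of rounds of interaction.

**Lemma 2 (Interactive gain).** Fix $\varepsilon>0$. Let $X\in\mathbb R^{m\times d}$ be a block with $m/d\le\alpha_0(\varepsilon,\theta_0,\theta_1)$ and $m/d$ bounded away from zero. Let $\Pi$ take at most $e^{d^6}$ values, and suppose

$$\mathbb P(\Pi=\pi\mid X,v)=a_\pi(X)\,b_\pi(v),\qquad 0\le a_\pi,b_\pi\le1,\qquad I(X;\Pi\mid v)\le s_0.$$

Then

$$I(v;\Pi)-I(v;\Pi\mid X)\le(1+\varepsilon)\,\beta\,I(v;\Pi)+C(\ln d+s_0/d).$$

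In other words, a block adds at most a fraction $\beta$ of what is already known, plus a small source term. Iterating this statement reproduces the recursion (2).

The product form and the difference of informations come from distributed data-processing inequalities [18, 19]. The proof uses the Föllmer process [20] and a Stein-kernel estimate in the style of [21].

### 3.3 Local updates and merging

The protocol multiplies a block only by information that is new to it. It also projects out directions already used, and adds noise so that each response is exactly Gaussian. This adapts the conditioning method of Bolthausen [22]. Summing over walks to find a spike is familiar from [23].

For subspaces $\mathcal L,\mathcal R$ and $\|Q\|\le1$, define

$$\operatorname{Mult}(X,Q;\mathcal L,\mathcal R)=P^\perp_{\mathcal L}XP^\perp_{\mathcal R}Q+P_{\mathcal L}N_1+P^\perp_{\mathcal L}N_2\,(I-Q^TP^\perp_{\mathcal R}Q)^{1/2},$$

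where $N_1,N_2$ are fresh standard Gaussian matrices. A query with $\|Q\|>1$ is replaced by zero.

> **Algorithm 1 (Causal merge).** Put $\delta=\Lambda^{-2}$. Add a root $0$ that precedes every visit, with $z_0=1$ and $\Psi_0=G_0/\sqrt d$ for a shared standard Gaussian $G_0\in\mathbb R^{d\times r}$. Every block starts with $\mathcal L=\{0\}$ and $\mathcal R=\{0\}$. At a visit $j$ to a block $X$ with $m$ rows:
>
> 1. Let $N(j)$ consist of the predecessors of $j$ that did not precede the previous visit to this block. At a first visit it consists of all predecessors, including $0$. Set
> $$n_j=\sum_{i\in N(j)}z_i,\qquad z_j=\beta_jn_j,\qquad Q_j=\frac1{1+\delta}\sum_{i\in N(j)}\sqrt{z_i/n_j}\;\Psi_i.$$
> 2. Set $A_j=\operatorname{Mult}(X,Q_j;\mathcal L,\mathcal R)/((1+\delta)\sqrt m)$. Add the columns of $Q_j$ to $\mathcal R$.
> 3. Set $\Psi_j=\operatorname{Mult}(X^T,A_j;\mathcal R,\mathcal L)/\sqrt d$. Add the columns of $A_j$ to $\mathcal L$. Publish $(z_j,\Psi_j)$.
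>
> **Output.** List the visits in any order compatible with $\prec$. Take the longest prefix $D$ with $1+\sum_{j\in D}z_j\le d/(r\Lambda^8)$. Return the column span of $U=\sum_{j\in D\cup\{0\}}\sqrt{z_j}\,\Psi_j$.

A visit needs no knowledge of the future schedule. From the network it needs only the sums of $z_i$ and of $\sqrt{z_i}\Psi_i$ over its causal past. A parameter server can maintain these by addition, and so can the nodes of a tree.

## 4 Evaluating the Law on Networks

In this section we fix $a\in(0,1)$, and take $r=\lfloor d^a\rfloor$ and $s=dr\ln^6d$. The *optimal energy* is the largest attainable value of $\mathbb E\,\mathcal E$.

### 4.1 Tree merging

**Corollary 1.** Fix $\mu\ge0$ and $t>0$. Suppose $M=\lfloor d^\mu\rfloor$ clients each stream $n=\lfloor td\ln d/\theta^2\rfloor$ samples of strength $\theta$ once, without communicating. Their summaries are then merged by any rule. The optimal energy is $d^{-(1-a-\mu-t)_++o(1)}$.

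*Proof.* A causal word stays within one client, so $Z(x)=1+M\big((1+x\theta^2/d)^n-1\big)=d^{\mu+xt+o(1)}$. Apply Theorems 1 and 2 with $T=1$, and let $\varepsilon\to0$. ∎

For this architecture, which is that of [1], multiplying the number of clients by $d^\mu$ saves each client only $\mu d\ln d/\theta^2$ samples.

### 4.2 Latency, speed and local data

Consider a fixed number of clients, each with $s$ bits of memory. The link from $k$ to $i$ carries $s$ bits per unit time with latency $\tau_{ki}$. Latencies satisfy the triangle inequality, $\tau_{kk}=0$, and $\tau_{ki}>0$ for $k\ne i$. Client $k$ has strength $\theta_k$ and reads at constant speed in one of two ways.

* It cycles through $\lambda_kd/\theta_k^2$ stored samples with period $p_k$. Put $\kappa_k(\gamma)=\lambda_k(1-e^{-\gamma p_k})/(\gamma p_k)$.
* It reads $\nu_kd/\theta_k^2$ fresh samples per unit time. Put $\kappa_k(\gamma)=\nu_k/\gamma$.

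These parameters do not depend on $d$. Assume that some client has fresh samples or that $\sum_k\lambda_k>1$. Define

$$\mathbf K(\gamma)_{ik}=\kappa_k(\gamma)\,e^{-\gamma\tau_{ki}}.$$

Its spectral radius decreases strictly from a value above $1$ to $0$. Let $\gamma_*>0$ be the point where it equals $1$.

**Theorem 3 (Optimal rate of a network).** For each fixed $t>0$, the optimal energy at any given client at time $t\ln d$ is $d^{-(1-a-\gamma_*t)_++o(1)}$.

For equal strengths, $\sum_k\lambda_k>1$ is the condition under which PCA of the pooled data finds the spike [24]. Latency therefore changes the rate but not this threshold.

As an example, take $M$ identical clients with fresh data, total throughput $\nu$ and common latency $\tau$. Then

$$\gamma_*=\frac\nu M\big(1+(M-1)e^{-\gamma_*\tau}\big).$$

As $M\to\infty$, this becomes $\gamma_*e^{\gamma_*\tau}=\nu$. Extra throughput gives a linear speed-up while $\nu\tau\ll1$, and only a logarithmic one when $\nu\tau\gg1$.

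## 5 Discussion & Conclusions

With limited memory, the accuracy of federated PCA depends on the schedule through one explicit count. Stale messages, stragglers and failures matter through the causal words that they remove.

The results have limits. The protocol is analysed only up to inverse-polylogarithmic energy, so we obtain exponents and not the final estimation error. It is not private, and we do not claim that the private bound has sharp weights. It needs sums over causal pasts, which a large gossip network with cycles may be unable to compute in small memory, although Theorem 1 still applies there. Data-dependent schedules, batches of $o(d)$ samples and unequal memory sizes remain open.

# Supplementary Material

Appendix A proves the impossibility results. Appendix B analyses Algorithm 1. Appendix C treats networks with latency.

## A Information Limits

### A.1 Proof of Lemma 1

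A word ending in a given block is spelled in $D$ exactly when its prefix is spelled strictly before the last visit to that block. This gives (2).

Replacing each letter of a block word by one of that block's samples gives a causal word. Different choices give different words, so $\mathsf Z_x\le Z(x)$.

Conversely, take a chain spelling a causal word and group its reads by visit. The causal word arises from a block word by replacing each letter with a nonempty sequence of samples of that block. The total weight available for one letter is at most $\sum_{k\ge1}((1-\varepsilon)x\beta)^k\le x\beta$. ∎

### A.2 A Gaussian inequality

**Lemma 3.** Let $0<\alpha\le1/16$, and let $\Sigma=\Sigma(X)$ satisfy $I\preceq\Sigma\preceq(1+\theta_+)I$. Suppose there is $\sigma_0^2\in[0,\alpha\theta_+]$ such that every random variable $Y$ satisfies

$$\mathbb E\big\|\mathbb E[\Sigma\mid Y]-(1+\sigma_0^2)I\big\|_F^2\le C_0\big(1+I(X;Y)/d\big).\tag{3}$$

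Let $g\mid X\sim\mathcal N(0,\Sigma)$. Let $\Pi$ be finite-valued, with $\mathbb P(\Pi=\pi\mid X,g)=a_\pi(X)b_\pi(g)$, $0\le a_\pi,b_\pi\le1$, and $I(X;\Pi\mid g)\le s_0$. Then

$$I(g;\Pi)\le\big(1+\theta_+^2\alpha+O(\alpha^{3/2})\big)\,I(g;\Pi\mid X)+C(1+s_0/d).$$

The implicit constant depends only on an upper bound for $\theta_+$. The constant $C$ also depends on $C_0$ and on a lower bound for $\alpha$.

*Proof.* Write $J=I(g;\Pi\mid X)$ and $R=1+s_0/d$. Set

$$t_1=1-2\alpha^2,\qquad S=\Sigma-t_1I,\qquad\sigma^2=\sigma_0^2+2\alpha^2,\qquad\vartheta=\theta_++2\alpha.$$

Then $2\alpha^2I\preceq S\preceq\vartheta I$ and $\sigma^2\le\alpha\vartheta$. Take a standard Gaussian vector $\xi$ and a Brownian motion $B$, independent of each other and of $X$. Put $g_t=S^{1/2}\xi+B_t$ and $g=g_{t_1}$.

*Step 1: drifts.* For $t<t_1$, define

$$\ell^\pi_t(x)=\ln\mathbb E\,b_\pi(x+B_{t_1}-B_t),\qquad u_t=\nabla\ell_t^\Pi(g_t),\qquad H_t=\nabla^2\ell_t^\Pi(g_t).$$

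Let $\bar u_t=\mathbb E[u_t\mid X,B_t,\Pi]$, $F(t)=\mathbb E|u_t|^2$ and $\bar F(t)=\mathbb E|\bar u_t|^2\le F(t)$.

Given $(X,\xi,\Pi)$, the process $B$ is a Doob transform with drift $u_t$. Given only $(X,\Pi)$, its drift is $\bar u_t$. Itô's formula and the equation $\partial_t\ell+\frac12\Delta\ell+\frac12|\nabla\ell|^2=0$ show that $u_t$ is a martingale with diffusion coefficient $H_t$. They also give

$$F'=\mathbb E\|H_t\|_F^2,\qquad I(B_t;\Pi\mid X,\xi)=\tfrac12\int_0^tF,\qquad I(B_t;\Pi\mid X)=\tfrac12\int_0^t\bar F.$$

Thus $F$ is nondecreasing and $F(t)\le2J/(t_1-t)$. Put $k(t)=I(\xi;\Pi\mid X,B_t)$. Expanding $I(\xi,B_t;\Pi\mid X)$ in both orders gives

$$k(t)=k(0)+\tfrac12\int_0^t(F-\bar F).\tag{4}$$

Given $(X,B_t,\Pi)$, the density of $\xi$ relative to the standard Gaussian is proportional to $\exp\ell_t^\Pi(S^{1/2}\xi+B_t)$. The log-Sobolev inequality therefore gives

$$2k(t)\le G(t):=\mathbb E\,u_t^TSu_t.\tag{5}$$

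*Step 2: the drift cannot align with $S$.* Differentiate the identity $\sum_\pi a_\pi(X)e^{\ell_t^\pi(x)}=1$ twice in $x$. This gives $\mathbb E[H_t+u_tu_t^T\mid X,g_t]=0$, and hence

$$G(t)-\sigma^2F(t)=-\mathbb E\operatorname{tr}\big((S-\sigma^2I)H_t\big).$$

The matrix $H_t$ is a function of $(g_t,\Pi)$. The covariance bounds on $S$ and the maximum-entropy property of Gaussians give $I(X;g_t)\le Cd$. Since $g-g_t$ is independent of $(X,g_t)$,

$$I(X;\Pi\mid g_t)\le I(X;\Pi\mid g,g_t)\le s_0.$$

Apply (3) with $Y=(g_t,\Pi)$, and then Cauchy–Schwarz:

$$G(t)\le\sigma^2F(t)+\sqrt{CR\,F'(t)}.\tag{6}$$

*Step 3: removing the conditioning on $X$.* Fix $t\in(0,t_1)$. By Talagrand's inequality, we can couple $\xi$, given $(X,B_t,\Pi)$, with a standard Gaussian $\xi'$ so that $\mathbb E|\xi-\xi'|^2\le2k(t)$. Draw $\xi'$ independently of everything else, given $(X,B_t,\Pi,\xi)$. With a further independent standard Gaussian $\zeta$, define

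$$\hat u=\bar u_t+\alpha\sqrt{F(t)/d}\;\zeta,\qquad w=S^{1/2}\xi',\qquad e=S^{1/2}(\xi-\xi')-\sigma^2\hat u.$$

Then

$$g=B_t+(w+\sigma^2\hat u)+(B_{t_1}-B_t+e).$$

Compare these three summands, given $\Pi$, with independent centred Gaussians of covariances $tI$, $\sigma^2I$ and $(t_1-t)I$. By data processing and the chain rule, $I(g;\Pi)$ is at most the sum of three conditional divergences. Extra conditioning can only increase each of them.

*First summand.* Conditioning also on $X$ bounds its contribution by $I(B_t;\Pi\mid X)$.

*Second summand.* Condition on $Y=(\Pi,B_t,\hat u)$. Since $\mathbb E[w\mid Y]=0$, the contribution is at most

$$\tfrac12\sigma^2(\bar F+\alpha^2F)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(w\mid Y)\,\|\,\mathcal N(0,\sigma^2I)\big).$$

We show that the last term is at most $CR$. Given $(X,Y)$, realise $w=w_0+\alpha z$, where $w_0\sim\mathcal N(0,S-\alpha^2I)$ and $z$ is an independent standard Gaussian. Put $\Phi=\mathbb E[S-\sigma^2I\mid w_0,Y]$. Let $\varrho$ be the score of $w$ given $Y$, relative to $\mathcal N(0,\sigma^2I)$. For a smooth compactly supported vector field $f$, Gaussian integration by parts conditional on $Y$ gives

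$$\sigma^2\,\mathbb E\langle\varrho,f(w)\rangle=\mathbb E\operatorname{tr}\big((S-\sigma^2I)\nabla f(w)\big)=\mathbb E\operatorname{tr}(\Phi\nabla f(w))=\alpha^{-1}\mathbb E\langle\Phi z,f(w)\rangle.$$

So $\mathbb E|\varrho|^2\le\mathbb E\|\Phi\|_F^2/(\sigma^4\alpha^2)$. Moreover,

$$I(X;\Pi,B_t)\le I(X;g,B_t)+s_0\le Cd+s_0.$$

Each of $\hat u$ and $w_0$ adds at most $Cd$ to this information, again by the maximum-entropy bound. Now (3) and the log-Sobolev inequality give the claimed bound $CR$.

*Third summand.* Condition on $(X,B_t,\Pi,\xi,\xi',\zeta)$. The increment $B_{t_1}-B_t$ has conditional mean $(t_1-t)u_t$. Its expected divergence from $\mathcal N(0,(t_1-t)I)$ is $J-I(B_t;\Pi\mid X)-k(t)$. The shift by $e$ adds

$$\mathbb E\langle u_t,e\rangle+\frac{\mathbb E|e|^2}{2(t_1-t)},\qquad\text{where}\quad\mathbb E\langle u_t,e\rangle\le\tfrac12G(t)+k(t)-\sigma^2\bar F(t).$$

Adding the three contributions gives

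$$I(g;\Pi)-J\le\tfrac12(G-\sigma^2\bar F)+\tfrac12\sigma^2\alpha^2F+\frac{\mathbb E|e|^2}{2(t_1-t)}+CR.\tag{7}$$

By (5), we also have $(\mathbb E|e|^2)^{1/2}\le\sqrt{\vartheta G}+2\sigma^2\sqrt F$.

*Step 4: averaging over $t$.* Let $\tau=\sqrt\alpha$ and $F_*=F(2\tau)\le2J/(t_1-2\tau)$. By (6), the average of $G-\sigma^2F$ over either $(0,\tau)$ or $(\tau,2\tau)$ is at most

$$\sqrt{CRF_*/\tau}\le\alpha^2F_*+CR.$$

Both averages of $G$ are therefore at most $V=(\alpha\vartheta+\alpha^2)F_*+CR$. The function $k$ is nondecreasing, so (5) gives $2k(\tau)\le V$. By (4), the average of $F-\bar F$ over $(0,\tau)$ is at most $V/\tau$.

Over $(0,\tau)$, the average of $G-\sigma^2\bar F$ is thus at most $O(\alpha^{3/2})F_*+CR$. The average of $\mathbb E|e|^2$ is at most

$$(1+\sqrt\alpha)\vartheta V+4(1+\alpha^{-1/2})\alpha^2\vartheta^2F_*\le\big(\theta_+^2\alpha+O(\alpha^{3/2})\big)F_*+CR.$$

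Averaging (7) over $(0,\tau)$ proves the lemma. ∎

### A.3 Proof of Lemma 2

We construct a nearby experiment in which the posterior is exactly Gaussian. Put $\alpha=m/d$. For a small constant $\eta>0$, let

$$c=\frac{\theta}{(1+\theta)(1-\eta)d},\qquad1+\theta_+=\frac1{1-c(1+\eta)d}.$$

Choose $\eta$ so that $\theta_+$ is positive and $\theta_+^2\le(1+\varepsilon/2)\theta^2$. Then choose $\alpha_0$ small.

*The lifted experiment.* Draw $g$ with density proportional to

$$e^{-|g|^2/2}(1-c|g|^2)^{-m/2}\,\mathbf 1\{|g|^2\le(1+\eta)d\},$$

and put $v=g/|g|$. Given $g$, let $\tilde X$ have $m$ independent rows with law $\mathcal N(0,(I-cgg^T)^{-1})$. Their spike strength is $\theta(g)=c|g|^2/(1-c|g|^2)\le\theta_+$.

The tilt of the prior increases with $|g|$. Hence, outside an event of probability $e^{-\Omega(d)}$, we have $|g|^2\ge(1-\eta)d$, and so $\theta(g)\ge\theta$. In that case let $\hat\theta$ be $\theta(g)$ rounded down to the grid $\theta+d^{-10}\mathbb Z$. For every other $g\in\mathbb R^d$, let $\hat\theta=\theta$. With an independent standard Gaussian matrix $N$, set

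$$X=\sqrt{\theta/\hat\theta}\;\tilde X+\sqrt{1-\theta/\hat\theta}\;N,$$

and draw $\Pi$ from $(X,v)$. When $\theta(g)\ge\theta$, the rows of $X$ have strength within $d^{-10}$ of $\theta$. By Pinsker's inequality, the law of $(v,X,\Pi)$ is within $O(d^{-9})$ of the original law in total variation.

*A Gaussian posterior.* Define $\Sigma=\varphi(\tilde X^T\tilde X)$, where $\varphi(t)=(1-c\min\{t,(1+\eta)d\})^{-1}$. For small $\alpha$, we have $\|\tilde X\|^2\le(1+\eta)d$ with probability $1-e^{-\Omega(d)}$. On that event the posterior of $g$ is $\mathcal N(0,\Sigma)$ conditioned on $|g|^2\le(1+\eta)d$.

Since $I\preceq\Sigma\preceq(1+\theta_+)I$ and $\operatorname{tr}\Sigma\le(1+\alpha\theta_+)d$, this conditioning removes mass $e^{-\Omega(d)}$. From now on we keep the law of $\tilde X$, draw $g\mid\tilde X\sim\mathcal N(0,\Sigma)$ exactly, and define $v,\hat\theta,X,\Pi$ as before.

If two joint laws of $(\Pi,Y)$ are at total variation distance $\omega$, their values of $H(\Pi\mid Y)$ differ by at most $\omega d^6+\ln2$. To see this, write both laws as mixtures with a common component of weight $1-\omega$. Our changes therefore alter $I(v;\Pi)$, $I(v;\Pi\mid X)$ and $I(X;\Pi\mid v)$ by $O(1)$.

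*Verification of (3).* The function $t\mapsto\varphi(t^2)$ is $C/\sqrt d$-Lipschitz. Scalar Lipschitz functions keep their constant in Frobenius norm when applied to symmetric matrices. Applying this to the symmetric dilation of $\tilde X$ shows that $\Sigma$ is a $C/\sqrt d$-Lipschitz function of $\tilde X$.

Let $P_0$ be the standard Gaussian law on $m\times d$ matrices. By rotation invariance, $\mathbb E_{P_0}\Sigma=(1+\sigma_0^2)I$ with $\sigma_0^2\in[0,\alpha\theta_+]$. Talagrand's inequality bounds the left side of (3) by

$$\frac Cd\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\tilde X\mid Y)\,\|\,P_0\big)\le\frac Cd\big(I(\tilde X;Y)+m\theta_+/2\big).$$

*Conclusion.* The pair $\Pi'=(\hat\theta,\Pi)$ has a likelihood of product form in $(\tilde X,g)$, after averaging over $N$. Since $\Pi$ is drawn from $(X,v)$,

$$I(\tilde X;\Pi'\mid g)\le H(\Pi\mid v)-H(\Pi\mid X,v)\le s_0+O(1).$$

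Also $N$ is independent of $(g,\tilde X)$, so

$$I(g;\Pi'\mid\tilde X)\le H(\hat\theta)+I(g;\Pi\mid\tilde X,\hat\theta,N)\le C\ln d+I(v;\Pi\mid X).$$

Finally, $I(v;\Pi)\le I(g;\Pi')$. Lemma 3 now gives, in the original experiment,

$$I(v;\Pi)-I(v;\Pi\mid X)\le(1+\varepsilon)\beta\,I(v;\Pi\mid X)+C(\ln d+s_0/d).$$

If the left side is negative, there is nothing to prove. Otherwise $I(v;\Pi\mid X)\le I(v;\Pi)$, and the lemma follows. ∎

### A.4 Proof of Theorem 1

Fix the shared randomness. We may assume that $s\le d^2$ and that at most $d/\beta_{\min}$ blocks are visited, since otherwise (1) is trivial. The transcript then has at most $e^{d^6}$ values.

Let $\Pi_D$ be the messages of a downward closed set $D$. Its likelihood factors over blocks:

$$\mathbb P(\Pi_D=\pi\mid\text{data})=\prod_{j\in\operatorname{last}(D)}a^j_\pi(X_j).$$

Here $X_j$ is the block visited by $j$. The factor $a^j$ accounts for that block's messages up to $j$, and depends on $\pi$ only through $j$ and its past. Put

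$$a^j_\pi[v]=\mathbb E[a_\pi^j(X_j)\mid v],\qquad\bar a^j_\pi=\mathbb E\,a^j_\pi(X_j),\qquad h_j=\mathbb E\ln\frac{a^j_\Pi[v]}{\bar a^j_\Pi}.$$

The product $\prod_j\bar a_\pi^j$ is the law of the transcript when the blocks are drawn independently from their marginals. Using it as a reference law gives

$$I(v;\Pi_D)\le\sum_{j\in\operatorname{last}(D)}h_j.\tag{8}$$

Now fix $j$, and let $\Pi$ consist of the messages of $j$ and its past. Write $X=X_j$. Since $a^j_\pi(\cdot)/\bar a^j_\pi$ is a probability density relative to the law of $X$,

$$I(X;\Pi)\ge\mathbb E\ln\frac{a^j_\Pi(X)}{\bar a^j_\Pi}=I(X;\Pi\mid v)+h_j.$$

Therefore

$$h_j\le I(X;\Pi)-I(X;\Pi\mid v)=I(v;\Pi)-I(v;\Pi\mid X).$$

Given $v$ and the other blocks, $\Pi$ is determined by the at most $Ts$ bits sent from $X$. So $I(X;\Pi\mid v)\le Ts$. Averaging the other factors given $v$ yields the product form required by Lemma 2.

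Put $R=\ln d+Ts/d$, and apply that lemma with a smaller parameter $\varepsilon'$. Together with (8), it gives

$$h_j\le(1+\varepsilon')\beta_j\Big(h_j+\sum_ih_i\Big)+CR,$$

where $i$ runs over the elements of $\operatorname{last}(\operatorname{past}(j))$ that visit other blocks.

Let $x=1+\varepsilon$. Take $\varepsilon'$ and $\alpha$ so small that $(1+\varepsilon')/(1-(1+\varepsilon')\beta_j)\le x$ for all $j$. Let $A$ be a sufficiently large constant multiple of $R$. Induction along $\prec$, using (2), gives

$$h_j\le A\,x\beta_j\,\mathsf Z_x(\operatorname{past}(j)).$$

By (8) and Lemma 1, the full transcript has $I(v;\Pi)\le A\,Z(1+\varepsilon)$.

For a fixed $r$-dimensional subspace $\mathcal U$, Jensen's inequality gives

$$\mathbb E\,e^{d|P_{\mathcal U}v|^2/4}\le\mathbb E\,e^{\chi_r^2/4}=2^{r/2}.$$

The Donsker–Varadhan inequality then yields $\mathbb E\,\mathcal E\le(4I(v;\Pi)+2r)/d$. This proves (1).

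For private protocols, take each batch as one block, and include its client's private coins in the factor $a^j$. Samples are independent given $v$, so

$$I(X;\Pi\mid v)\le\sum_{y\in X}I(y;\Pi\mid v,\text{all other samples})\le\rho m.$$

The rest of the proof is unchanged. ∎

## B Guarantees for Algorithm 1

Write $\mathsf Z=\mathsf Z_1$, and choose $\alpha$ so that every $\beta\le\varepsilon$. For a visit $j$, a hat denotes summation over visits to the same block up to $j$. The sets $N(j)$ of successive visits to a block are disjoint, and their union is $\operatorname{past}(j)\cup\{0\}$. By (2) and induction,

$$\hat z_j=\beta_j\mathsf Z(\operatorname{past}(j)),\qquad1+\sum_{j\in D}z_j=\mathsf Z(D)\tag{9}$$

for every downward closed $D$.

Let $D$ now be the prefix chosen by the algorithm, and put $W=\mathsf Z(D)$. Adding a visit at most doubles $\mathsf Z$. By Lemma 1,

$$\min\Big\{Z(1-\varepsilon),\frac d{2r\Lambda^8}\Big\}\le W\le\frac d{r\Lambda^8}.\tag{10}$$

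A chain through $k$ distinct blocks forces $W\ge(1+\beta_{\min})^k$. So chains in $D$ have length at most $K=O(\Lambda)$. Also $D$ has $O(d^2)$ visits. All visits below belong to $D$.

### B.1 Growth of errors

**Lemma 4.** Suppose that $x_0=0$, and that on a downward closed subset of $D$,

$$0\le x_j\le\Big(\beta_j\sum_{i\in N(j)}x_i^2\Big)^{1/2}+\sqrt{E(1+z_j)}.$$

Then $\sum x_j^2\le C\Lambda^3EW$ over that subset.

*Proof.* Square the hypothesis and sum over visits to one block. Since $\hat z_j\ge\beta_{\min}$,

$$\widehat{x^2}_j\le(1+1/K)\,\beta_j\sum_{i\prec j}x_i^2+CKTE\,\hat z_j.$$

By (9) and induction on the height $h$ of $j$, we get $\widehat{x^2}_j\le A_h\hat z_j$, where $A_0=0$ and $A_h=(1+1/K)A_{h-1}+CKTE$. Hence $A_K\le CK^2TE$. Sum over the last visits. ∎

### B.2 Exact form of the responses

Write each block as $X=N+\sqrt\theta\,\xi v^T$, with $N$ and $\xi$ standard Gaussian. Condition on $v$ and on all the vectors $\xi$. Process the visits in any order compatible with $\prec$.

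Given the history, the matrices $P^\perp_{\mathcal L}NP^\perp_{\mathcal R}$ of the different blocks are independent standard Gaussians on their remaining subspaces. This invariant is preserved because each query is added to the corresponding subspace as soon as it is answered. The noise in $\operatorname{Mult}$ completes the covariance of each answer to the identity.

Let $v_j^-$ and $v_j$ denote $P^\perp_{\mathcal R}v$ before and after visit $j$. Let $\xi_j$ denote $P^\perp_{\mathcal L}\xi$ before it. It follows that

$$A_j=\frac{G_j'+\sqrt\theta\,\xi_j(v_j^-)^TQ_j}{(1+\delta)\sqrt m},\qquad\Psi_j=\frac{G_j}{\sqrt d}+v_jf_j^T,\qquad f_j=\sqrt{\theta/d}\;A_j^T\xi_j,$$

where every $G_j'$ and $G_j$ is standard Gaussian and independent of the preceding history. Put $f_0=0$, and define

$$c_{ji}=\sqrt{z_i/n_j},\qquad\Gamma_j=\sum_{i\in N(j)}c_{ji}G_i,\qquad\mu_j=\frac{|\xi_j|^2}{(1+\delta)^2m}.$$

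As long as no query has been replaced by zero, substitution gives

$$f_j=\sqrt{\beta_j}\,\mu_j\Big[\sum_{i\in N(j)\setminus\{0\}}c_{ji}\langle v_i,v_j^-\rangle f_i+\frac{\Gamma_j^Tv_j^-}{\sqrt d}\Big]+\frac{\sqrt{\theta/(dm)}}{1+\delta}\,G_j'^T\xi_j.\tag{11}$$

The matrices $\Gamma_j$ of one block are independent standard Gaussians, since the sets $N(j)$ are disjoint. Moreover, $(G_i)_{i\in N(j)}$ is independent of $v_j^-$. To see this, use an order that lists the past of the block's previous visit first.

### B.3 Proof of Theorem 2

Put $a=\sqrt{r/d}$, $a_0=|G_0^Tv|/\sqrt d$ and $e=G_0^Tv/|G_0^Tv|$. We have $Ta^2=o(\delta^2)$ and $r\ge\ln^5d$. Gaussian concentration and a union bound give the following with probability at least $1-d^{-2}$.

1. $a_0=(1+o(1))a$, and $|\xi|^2=(1+o(\delta))m$ for each block.
2. For each block, the horizontally stacked matrices $[\Gamma_j]/\sqrt d$ and $[G_j']/\sqrt m$ have singular values $1+o(\delta)$. Also $|[\Gamma_j]^Tv|\le2\sqrt{rT}$ and $|[G_j']^T\xi|\le2\sqrt{rT}\,|\xi|$.
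3. $|\Gamma_j^Tv_j^-|\le2\sqrt r$ and $|G_j'^T\xi_j|\le2\sqrt r\,|\xi|$.
4. Apart from the contribution of $G_0$, the components of these two vectors along $e$ are $O(\sqrt{\ln d})$ and $O(\sqrt{\ln d}\,|\xi|)$, respectively.
5. The matrix $\Gamma=\sum_{j\in D\cup\{0\}}\sqrt{z_j/W}\,G_j$ has norm $(1+o(1))\sqrt d$. Apart from the contribution of $G_0$, we have $v^T\Gamma e=O(\sqrt{\ln d})$.

We work on this event.

*The projections remove little signal.* We show by induction that every query has norm at most $1-\delta/2$, and that $|P_{\mathcal R}v|\le\delta$ and $|P_{\mathcal L}\xi|\le\delta\sqrt m$ throughout.

Suppose this holds for all earlier visits. Then (11) and Cauchy–Schwarz show that $x_i=|f_i|$ satisfies Lemma 4 with $E=Ca^2$. By (10),

$$\sum_i|f_i|^2\le C\Lambda^3a^2W\le C\Lambda^{-5}=o(\delta^2).\tag{12}$$

Stack the queries of the current block, including the new one. Since the sets $N(j)$ are disjoint, (12) shows that $(1+\delta)[Q_j]$ differs from $[\Gamma_j]/\sqrt d$ by $o(\delta)$ in Frobenius norm. Its singular values are therefore $1+o(\delta)$. This gives the bound on $\|Q_j\|$, and also

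$$|P_{\mathcal R}v|\le2\,|[Q_j]^Tv|=o(\delta).$$

Likewise, $(1+\delta)[A_j]$ differs from $[G_j']/\sqrt m$ by a matrix whose squared Frobenius norm is at most

$$C\sum_j|Q_j^Tv_j^-|^2\le C\Big(Ta^2+\sum_i|f_i|^2\Big)=o(\delta^2).$$

The bounds on $\|A_j\|$ and $|P_{\mathcal L}\xi|$ follow in the same way. This completes the induction. In particular, $\mu_j$, $\langle v_i,v_j^-\rangle$ and $\langle v,v_j\rangle$ all lie in $[1-O(\delta),1]$.

*The signal follows the word count.* Put $\chi_j=\langle f_j,e\rangle-a_0\sqrt{z_j}$ for $j\in D$, and $\chi_0=0$. We have

$$\sqrt{\beta_j}\sum_{i\in N(j)}c_{ji}\sqrt{z_i}=\sqrt{z_j}.$$

In (11), the matrix $G_0$ supplies the term $i=0$ of this sum. Taking the component along $e$ therefore gives

$$|\chi_j|\le\Big(\beta_j\sum_{i\in N(j)}\chi_i^2\Big)^{1/2}+C\delta a\sqrt{z_j}+C\sqrt{\ln d/d}.$$

Lemma 4 with $E=Ca^2(\delta^2+\ln d/r)\le Ca^2\Lambda^{-4}$ yields $\sum\chi_j^2=o(a^2W)$.

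Now $U=\sqrt{W/d}\,\Gamma+\sum_{j\in D}\sqrt{z_j}\,v_jf_j^T$. Cauchy–Schwarz, (9) and (12) give

$$v^TUe=(1+o(1))\,aW,\qquad|Ue|\le(1+o(1))\sqrt W.$$

Hence $\mathcal E\ge(1-o(1))\,rW/d$. With (10), this is the stated bound.

*One pass and finite memory.* Let $L$ be an orthonormal basis of $\mathcal L$, let $\tilde Q=P^\perp_{\mathcal R}Q_j$, and let $N'$ be the noise added in step 2. All three are known before the pass. The products $X\tilde Q$, $X^TX\tilde Q$, $X^TL$ and $X^TP^\perp_{\mathcal L}N'$ can be accumulated together, and they determine steps 2 and 3.

A job has $O(1)$ blocks. It therefore stores $O(drT)$ numbers, including the stacked queries that it passes to the next job on its batch.

On the event above, the stacked queries are well conditioned, and the matrices under square roots are at least $\delta I/2$. With probability $1-e^{-\Omega(d)}$, every block has norm $O(\sqrt d)$. Each visit then amplifies rounding errors by at most $d^{O(1)}$. Chains have length $O(\Lambda)$, and $n_j\ge\beta_{\min}^K$. So $O(\Lambda\ln d)$ bits per number keep $U$ within $d^{-10}$ of its exact value. This gives $s=O(dr\Lambda^2)$. ∎

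## C Proof of Theorem 3

Fix a small $\varepsilon>0$ and then a large integer $n$. Cut each stored dataset into $n$ batches of equal size, up to rounding. Cut each stream into batches of $\lfloor d/n\rfloor$ samples. A job is one reading of a batch. Take $n$ so large that each job lasts less than $\varepsilon\min_{k\ne i}\tau_{ki}/2$. Up to time $t\ln d$ there are $O(\ln d)$ jobs.

For distinct jobs $j$ at client $k$ and $j'$ at client $i$, define

$$j\prec_\pm j'\quad\text{if}\quad\operatorname{start}(j)+(1\pm\varepsilon)\tau_{ki}\le\operatorname{start}(j').$$

Both relations are partial orders, by the triangle inequality.

Every network algorithm is a protocol for $\prec_-$ with $O(s)$ bits. Indeed, let a job's state consist of its client's memory and the bits transmitted during that job. Anything sent during $j$ that arrives before $j'$ ends satisfies $j\prec_-j'$.

Conversely, the network can run Algorithm 1 for $\prec_+$. Each message has $O(dr\ln^4d)$ bits and takes time $o(1)$ to transmit. A client can store all $O(\ln d)$ messages.

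It remains to count words. For large $n$, Lemma 1 applies with batches as blocks. It therefore suffices to estimate $w(j)=\mathsf Z_x(\operatorname{past}(j))$ for $x=1+O(\varepsilon)$ and either order. By (2),

$$w(j)=1+\sum_{j'\in\operatorname{last}(\operatorname{past}(j))}x\beta_{j'}\,w(j').\tag{13}$$

Let $j$ start at time $u$ at client $i$, and let $k$ be a client with stored data. For large $u$, the terms from $k$ have weights $(1+o(1))\lambda_k/n$. Their start times are

$$u-(1\pm\varepsilon)\tau_{ki}-(q+O(1))\,p_k/n,\qquad q=0,\dots,n-1.$$

For a client with fresh data, the terms instead run over all its earlier batches.

Fix $\gamma>0$ and a positive vector $\phi$. Substitute $\phi_ke^{\gamma\operatorname{start}(j')}$ for $w(j')$ in the sum in (13). The resulting Riemann sums give

$$\big(1+O(\varepsilon+1/n)\big)\,e^{\gamma u}\,(\mathbf K(\gamma)\phi)_i$$

once $u$ exceeds a constant. For smaller $u$, the same expression is an upper bound.

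Take $\phi$ to be the Perron vector of $\mathbf K(\gamma)$, with $\varepsilon$ small and $n$ large in terms of $\gamma$.

* If $\gamma>\gamma_*$, its eigenvalue is below $1$. Induction in (13) gives $w(j)\le C\phi_ie^{\gamma u}$.
* If $\gamma<\gamma_*$, its eigenvalue is above $1$. Starting from $w\ge1$ on a bounded initial time interval, induction gives $w(j)\ge C^{-1}\phi_ie^{\gamma u}$.

At time $t\ln d$, Theorem 1 therefore bounds the expected energy by $d^{a-1+\gamma t+o(1)}$ for every $\gamma>\gamma_*$. Theorem 2, applied to the past of the given client's last job, attains $d^{-(1-a-\gamma t)_++o(1)}$ for every $\gamma\in(0,\gamma_*)$. Since energy is at most $1$, letting $\gamma\to\gamma_*$ proves the theorem. ∎
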